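\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title{Random rectangles and the worst-case bias\\ of the independence assumption under a Gaussian copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ be a function of two ordinal grades that arise by thresholding a normal pair with correlation $\lambda\in(-1,1)$, and let $S_\lambda(g)$ be the supremum over thresholds of the absolute error in the mean of $g$ caused by ignoring the correlation. Loginov proved explicit two-sided bounds which show that $S_\lambda(g)=|\lambda|\rho(g)/(2\pi)+O(\lambda^2)$, where $\rho(g)$ is the largest interaction contrast of $g$. We give a simpler proof of his theorem, with all its constants. The proof rests on one observation: for $0\le s<1$, the bivariate normal density with correlation $s$, multiplied by $2\pi(1-s)$, is the probability that a certain random rectangle covers the point. This replaces both the tetrachoric expansion and the variation inequality of the original argument. It also improves the series bound obtained from them to the closed form $S_\lambda(g)\le-\rho(g)\ln(1-|\lambda|)/(2\pi)$. A weighted version of the rectangle shows further that, for every fixed $g$, the remainder in the first-order law is $O(|\lambda|^3)$, which proves a conjecture of Loginov.
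\end{abstract}

\noindent\emph{Keywords:} Gaussian copula, ordinal data, Hoeffding identity, common factor, random rectangle

\noindent\emph{Classification:} 62H05, 60E15, 62H20

\section{INTRODUCTION}\label{sec:intro}

Let $(Z_1,Z_2)$ be a standard bivariate normal pair with correlation $\lambda\in(-1,1)$, and let $r,c\ge2$. Thresholds $a_1\le\dots\le a_{r-1}$ and $b_1\le\dots\le b_{c-1}$ in $[-\infty,\infty]$ turn the pair into the grades
\[
X=1+\#\{i:Z_1>a_i\}\in[r],\qquad Y=1+\#\{j:Z_2>b_j\}\in[c],
\]
where $[r]=\{1,\dots,r\}$. The grades are joined by the Gaussian copula, and a suitable choice of thresholds gives them any prescribed marginal laws. For a table $g:[r]\times[c]\to\R$, the bias of the independence assumption and its worst case are
\[
B(\lambda)=\E_\lambda\,g(X,Y)-\E_0\,g(X,Y),\qquad S_\lambda(g)=\sup_{(a_i),(b_j)}|B(\lambda)|.
\]
With $\Delta_{ij}=g(i+1,j+1)-g(i+1,j)-g(i,j+1)+g(i,j)$, put
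\begin{equation}\label{eq:rho}
\rho(g)=\max_{I,J}\Bigl|\sum_{i\in I}\sum_{j\in J}\Delta_{ij}\Bigr|,\qquad V(g)=\sum_{i,j}|\Delta_{ij}|,
\end{equation}
where $I\subseteq[r-1]$ and $J\subseteq[c-1]$ run over nonempty sets of consecutive integers. The main result of Loginov \cite[Theorem~4.3]{Loginov} consists of the bounds
\[
\frac{\arcsin|\lambda|}{2\pi}\,\rho(g)\le S_\lambda(g)\le\frac{|\lambda|}{2\pi}\,\rho(g)+V(g)R(|\lambda|),
\qquad S_\lambda(g)\le\rho(g)\,G(|\lambda|).
\]
Here $R(\lambda)=O(\lambda^2)$ and $G(\lambda)=\lambda/(2\pi)+O(\lambda^2)$ are explicit functions, recalled in \eqref{eq:RG}.

The proof of the upper bounds in \cite{Loginov} has three technical parts. The first is a layer-cake inequality, which estimates a bilinear form in two signed sequences through their total variations. The second is the tetrachoric expansion of the bias, with a variation estimate for each Hermite function sampled at the thresholds. The third is the exact maximisation over the plane of a second derivative of the bivariate normal density. The first two are used again in the sequel \cite[Theorem~1]{Loginov2} for known marginals, and we know of no other proof of the theorem.

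\medskip
\textbf{Results.} We prove the whole theorem without these three steps (Theorem~\ref{thm:gauss}). The index $\rho(g)$ bounds the sum of the $\Delta_{ij}$ over any rectangle, and hence the mean of that sum over a random rectangle. At every correlation the bivariate normal density is a multiple of the coverage probability of a random rectangle (Lemma~\ref{lem:rect}), so there is no need to expand it. This takes the place of the first two steps and gives the stronger bound
\[
S_\lambda(g)\le\frac{\rho(g)}{2\pi}\ln\frac1{1-|\lambda|},\qquad|\lambda|<1.
\]
The third step is replaced by a single use of $t\le\e^{t-1}$ (Lemma~\ref{lem:h}).

Section~\ref{sec:second} is an addition, on which the theorem does not depend. There we show that $S_\lambda(g)=|\lambda|\rho(g)/(2\pi)+O(|\lambda|^3)$ for each fixed $g$ as $\lambda\to0$. This was conjectured in \cite[Section~7]{Loginov} for tables with a unique maximiser in \eqref{eq:rho}.

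\medskip
\textbf{Relation to earlier work.} We keep from \cite{Loginov} the starting point, namely the identities of Hoeffding \cite{Hoeffding} and Plackett \cite{Plackett}. The median split that gives the lower bound, the coordinates in Lemma~\ref{lem:h} and the upper estimate of the coefficients of $G$ are also taken from there. The random rectangle combines two classical devices. One is the representation of correlated normal variables through a common factor \cite{DunnettSobel,CurnowDunnett}. The other is the slicing of a unimodal density into intervals, which goes back to Khintchine \cite{Khintchine}; see \cite[Section~2.4]{Wilson} for the normal density. At correlation zero our construction is the unimodal case of the layer-cake argument in \cite[Lemma~2.2]{Loginov}. What we add is that, after conditioning on the common factor, this easy case suffices at every correlation.

\section{THE BIAS IDENTITY AND TWO LEMMAS ON THE NORMAL DENSITY}\label{sec:prelim}

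Write $\varphi$ and $\Phi$ for the density and the distribution function of $N(0,1)$, and $\varphi_2(a,b;s)$ for the density of $(Z_1,Z_2)$ when the correlation is $s$. Given the thresholds, let
\[
m=\sum_{i,j:\ a_i,\,b_j\ \text{finite}}\Delta_{ij}\,\delta_{(a_i,b_j)},
\]
a signed measure on $\R^2$ with finite support. By a rectangle we mean a product of two real intervals. The thresholds that fall in an interval have consecutive indices. Hence, for every rectangle $Q$ and every bounded function $f$,
\begin{equation}\label{eq:m}
|m(Q)|\le\rho(g),\qquad\Bigl|\int f\,dm\Bigr|\le V(g)\sup|f|.
\end{equation}

\begin{lemma}[Hoeffding--Plackett identity]\label{lem:id}
We have $B(0)=0$ and $B'(s)=\int\varphi_2(a,b;s)\,dm(a,b)$ for $|s|<1$.
\end{lemma}

\begin{proof}
By telescoping,
\[
g(X,Y)=g(X,1)+g(1,Y)-g(1,1)+\sum_{i,j}\Delta_{ij}\1\{Z_1>a_i,\ Z_2>b_j\}.
\]
Only the terms with two finite thresholds involve both variables, so the means of all the others do not depend on $s$. For finite $a,b$,
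\[
\Prob_s(Z_1>a,\ Z_2>b)=\int_a^\infty\varphi(x)\,\Phi\Bigl(\frac{sx-b}{\sqrt{1-s^2}}\Bigr)dx.
\]
The $s$-derivative of the integrand is $\frac{x-sb}{1-s^2}\varphi_2(x,b;s)=-\partial_x\varphi_2(x,b;s)$. Locally in $s$ it is dominated by a multiple of $(1+|x|)\varphi(x)$, and its integral is $\varphi_2(a,b;s)$.
\end{proof}

\begin{lemma}[Random rectangle]\label{lem:rect}
For $0\le s<1$ there is a random rectangle $Q_s$ such that
\[
\Prob\bigl((a,b)\in Q_s\bigr)=2\pi(1-s)\,\varphi_2(a,b;s)\qquad\text{for all }a,b\in\R.
\]
\end{lemma}

\begin{proof}
Take independent variables $W,L_1,L_2$, with $W\sim N(0,s)$ and $\Prob(L_k\ge x)=\e^{-x^2/(2(1-s))}$ for $x\ge0$. Let $Q_s=[W-L_1,W+L_1]\times[W-L_2,W+L_2]$. Conditioning on $W$ gives
\[
\Prob\bigl((a,b)\in Q_s\bigr)=\E\exp\Bigl(-\frac{(a-W)^2+(b-W)^2}{2(1-s)}\Bigr).
\]
The right side is $2\pi(1-s)$ times the continuous density of $(W+N_1,W+N_2)$, where $N_1,N_2$ are $N(0,1-s)$ and $W,N_1,N_2$ are independent. This pair is standard bivariate normal with correlation $s$.
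\end{proof}

The remainder $R$ of \cite{Loginov} is built from the following function of $s\in[0,1)$:
\[
h(s)=\frac{\max\{h_-(s),h_+(s)\}}{2\pi\sqrt{1-s^2}},\qquad
h_-(s)=\frac{\e^{-(1+2s)/(1+s)}}{1-s},\qquad
h_+(s)=\begin{cases}\dfrac{\e^{-(1-2s)/(1-s)}}{1+s},&s<\frac12,\\[2ex]\dfrac{s}{1-s^2},&s\ge\frac12.\end{cases}
\]
Its three branches are instances of one inequality.

\begin{lemma}[Tangent-line bound]\label{lem:h}
For $0\le s<1$ and $a,b\in\R$, we have $|\partial_s\varphi_2(a,b;s)|\le h(s)$.
\end{lemma}

\begin{proof}
Put $\xi=\frac{(a+b)^2}{4(1+s)}$, $\eta=\frac{(a-b)^2}{4(1-s)}$ and $\gamma=\frac{s}{1-s^2}$, so that $\varphi_2=\e^{-\xi-\eta}/(2\pi\sqrt{1-s^2})$. For every $k\in[s-1,s+1]$,
\[
k\,\partial_s\ln\varphi_2=k\gamma+\frac{k}{1+s}\,\xi-\frac{k}{1-s}\,\eta\;\le\;k\gamma+\xi+\eta\;\le\;\e^{k\gamma+\xi+\eta-1}.
\]
Thus $F=2\pi\sqrt{1-s^2}\,\partial_s\varphi_2$ satisfies $kF\le\e^{k\gamma-1}$. The choice $k=s-1$ gives $-F\le h_-(s)$. The choice $k=s+1$ if $s<\frac12$, and $k=1/\gamma\le s+1$ if $s\ge\frac12$, gives $F\le h_+(s)$.
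\end{proof}

\section{THE GAUSSIAN COPULA}\label{sec:gauss}

As in \cite{Loginov}, define for $0\le\lambda<1$
\begin{equation}\label{eq:RG}
R(\lambda)=\int_0^\lambda(\lambda-s)h(s)\,ds,\qquad
G(\lambda)=\sum_{n\ge1}\frac{T_n^2}{4\,n!}\,\lambda^n,\qquad
T_n=\int_\R|\varphi^{(n)}(x)|\,dx.
\end{equation}
From $h(s)=1/(2\pi\e)+O(s)$ we get $R(\lambda)=\lambda^2/(4\pi\e)+O(\lambda^3)$. The next statement is \cite[Theorem~4.3]{Loginov}, strengthened by the middle term of \eqref{eq:log}.

\begin{theorem}\label{thm:gauss}
Let $g:[r]\times[c]\to\R$ and $|\lambda|<1$. Then
\begin{gather}
\frac{\arcsin|\lambda|}{2\pi}\,\rho(g)\;\le\;S_\lambda(g)\;\le\;\frac{|\lambda|}{2\pi}\,\rho(g)+V(g)R(|\lambda|),\label{eq:main}\\
S_\lambda(g)\;\le\;\frac{\rho(g)}{2\pi}\ln\frac1{1-|\lambda|}\;\le\;\rho(g)\,G(|\lambda|),\label{eq:log}
\end{gather}
and there are two-point marginals for which $|B(\lambda)|$ equals the left side of \eqref{eq:main}. In particular,
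\[
\frac{\arcsin|\lambda|-|\lambda|}{2\pi}\,\rho(g)\;\le\;S_\lambda(g)-\frac{|\lambda|}{2\pi}\,\rho(g)\;\le\;V(g)R(|\lambda|)=O(\lambda^2),
\]
so $S_\lambda(g)/|\lambda|\to\rho(g)/(2\pi)$ as $\lambda\to0$, and this first-order coefficient cannot be lowered. Finally, $T_n\le\sqrt{n!}$, and $0\le G(\lambda)-\lambda/(2\pi)\le\lambda^2/(4(1-\lambda))$ for $0\le\lambda<1$.
\end{theorem}

\begin{proof}
Replacing $Z_2$ by $-Z_2$ and reversing the columns of $g$ changes the sign of $\lambda$ and preserves $\rho(g)$, $V(g)$ and the set of possible biases. So let $\lambda\ge0$.

\emph{Upper bounds.} For any thresholds and $0\le s<1$, Lemmas~\ref{lem:id}--\ref{lem:h} and \eqref{eq:m} give
\[
|B'(s)|=\frac{|\E\,m(Q_s)|}{2\pi(1-s)}\le\frac{\rho(g)}{2\pi(1-s)},\qquad
|B''(s)|=\Bigl|\int\partial_s\varphi_2\,dm\Bigr|\le V(g)h(s).
\]
Insert these estimates in
\[
B(\lambda)=\int_0^\lambda B'(s)\,ds=\lambda B'(0)+\int_0^\lambda(\lambda-s)B''(s)\,ds.
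\]
The first expression yields the logarithmic bound in \eqref{eq:log}, and the second yields the upper bound in \eqref{eq:main}.

\emph{Lower bound.} Choose $I,J$ maximising \eqref{eq:rho}. Set $a_i=-\infty$, $0$ or $+\infty$ according as $i$ lies below, in or above $I$, and define $b_j$ from $J$ in the same way. Each grade then takes two values, and $m=\pm\rho(g)\,\delta_{(0,0)}$. By Lemma~\ref{lem:id},
\[
|B(\lambda)|=\rho(g)\int_0^\lambda\frac{ds}{2\pi\sqrt{1-s^2}}=\frac{\arcsin\lambda}{2\pi}\,\rho(g).
\]

\emph{Comparison with $G$.} What remains concerns only the numbers $T_n$. The second inequality in \eqref{eq:log} holds coefficient by coefficient once $T_n^2\ge\frac2\pi(n-1)!$. For $n=1,2$ this follows from $T_1^2=4\varphi(0)^2=2/\pi$ and $T_2^2=16\varphi(1)^2=8/(\pi\e)$. For $n\ge3$, we bound $T_n$ below by the modulus $|t|^n\e^{-t^2/2}$ of the Fourier transform of $\varphi^{(n)}$ at $t=\sqrt n$, and obtain
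\[
\frac{T_n^2}{(n-1)!}\ge\frac{(n/\e)^n}{(n-1)!}\ge\frac{27}{2\e^3}>\frac2\pi.
\]
The second step holds because consecutive terms of that sequence have ratio $(1+1/n)^{n+1}/\e>1$. In the other direction, $\varphi^{(n)}=(-1)^n\mathrm{He}_n\varphi$, where the Hermite polynomial satisfies $\int\mathrm{He}_n^2\,\varphi=n!$. The Cauchy--Schwarz inequality gives $T_n\le\sqrt{n!}$. So the first coefficient of $G$ is $1/(2\pi)$ and all the others lie in $[0,\frac14]$, which proves the last assertion.
\end{proof}

\section{THE SECOND-ORDER TERM}\label{sec:second}

The upper bounds of Theorem~\ref{thm:gauss} leave room for a term of order $\lambda^2$ in $S_\lambda(g)$. Attaching a weight to the random rectangle shows that no table has such a term.

\begin{proposition}\label{prop:cubic}
There is an absolute constant $K$ such that, for every $g:[r]\times[c]\to\R$ and $|\lambda|\le\frac12$,
\[
\frac{\rho(g)}{12\pi}\,|\lambda|^3\;\le\;S_\lambda(g)-\frac{|\lambda|}{2\pi}\,\rho(g)\;\le\;K\,rc\,\rho(g)\,|\lambda|^3.
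\]
\end{proposition}

\begin{proof}
As before, let $\lambda\ge0$. The lower bound follows from \eqref{eq:main} and $\arcsin\lambda\ge\lambda+\lambda^3/6$. For the upper bound, fix the thresholds.

\emph{Expansion.} In the notation of Lemma~\ref{lem:h}, $\partial_s^2\varphi_2$ is $\e^{-\xi-\eta}$ times a quadratic polynomial in $\xi,\eta\ge0$ whose coefficients are bounded for $0\le s\le\frac12$. On that range it is therefore bounded by an absolute constant. Also $\partial_s\ln\varphi_2=ab$ at $s=0$, and $V(g)\le rc\,\rho(g)$. Lemma~\ref{lem:id} and Taylor's formula now give
\begin{equation}\label{eq:taylor}
B(\lambda)=\frac{\lambda}{2\pi}\int\Bigl(1+\frac\lambda2ab\Bigr)\e^{-(a^2+b^2)/2}\,dm(a,b)+O\bigl(rc\,\rho(g)\lambda^3\bigr),
\end{equation}
with an absolute implied constant.

\emph{A weighted interval.} Let $L,L'$ be independent, each with density $x\e^{-x^2/2}$ on $(0,\infty)$. For $x\ge0$,
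\begin{equation}\label{eq:tail}
\E[L-1/L;\ L\ge x]=\int_x^\infty(y^2-1)\e^{-y^2/2}\,dy=x\e^{-x^2/2}.
\end{equation}
The finite numbers $|a_i|$ cut $(0,\infty)$ into at most $r$ intervals of positive length. On each such interval $A$, let the function $w$ take the value $\E[L-1/L\mid L\in A]$. For $x=0$ and for finite $x=|a_i|$, the expectation in \eqref{eq:tail} is unchanged when $w(L)$ replaces $L-1/L$. In particular, $\E w(L)=0$. Put $H_1=[-L',L]$ and $U_1=w(L)-w(L')$. Then $\E U_1=0$ and, for every finite $a_i$,
\[
\Prob(a_i\in H_1)=\e^{-a_i^2/2},\qquad\E[U_1;\ a_i\in H_1]=a_i\e^{-a_i^2/2}.
\]

To bound $\E U_1^2$, let $p=\Prob(L\in A)$. From $\E L^2=2$ and $\Prob(1/L>t)\le1/(2t^2)$ we get
\[
\E[L;\ L\in A]\le\sqrt{2p},\qquad
\E[1/L;\ L\in A]\le\int_0^\infty\min\Bigl\{p,\frac1{2t^2}\Bigr\}dt=\sqrt{2p}.
\]
Both expectations are nonnegative, so $|w|\le\sqrt{2/p}$ on $A$. Each interval thus contributes at most $2$ to $\E w(L)^2$, and $\E U_1^2\le4r$.

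\emph{The weighted rectangle.} Construct $(H_2,U_2)$ from the $b_j$ in the same way, independently of $(H_1,U_1)$, so that $\E U_2^2\le4c$. The integral in \eqref{eq:taylor} equals
\[
\E\Bigl[\Bigl(1+\frac\lambda2U_1U_2\Bigr)\,m(H_1\times H_2)\Bigr].
\]
By \eqref{eq:m}, the Cauchy--Schwarz inequality and $\E U_1U_2=0$, its absolute value is at most
\[
\rho(g)\sqrt{1+4rc\lambda^2}\le\rho(g)(1+2rc\lambda^2).
\]
Substituting this in \eqref{eq:taylor} and taking the supremum over thresholds completes the proof.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}

\textbf{Size of the logarithmic bound.} By Theorem~\ref{thm:gauss}, for $0<|\lambda|<1$ the index $\rho(g)$ fixes $S_\lambda(g)$ within the factor $-\ln(1-|\lambda|)/\arcsin|\lambda|$. At $|\lambda|=0.2$, $0.6$ and $0.9$ this factor is about $1.11$, $1.42$ and $2.06$. The corresponding factors reported in \cite{Loginov} for the bound $\rho(g)G(|\lambda|)$ are $1.17$, $1.77$ and $3.66$. The logarithmic bound does not make \eqref{eq:main} redundant. Their second-order terms are $\rho(g)\lambda^2/(4\pi)$ and $V(g)\lambda^2/(4\pi\e)$, so for small $\lambda\ne0$ the former bound is better if $V(g)>\e\rho(g)$ and the latter if $V(g)<\e\rho(g)$.

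\medskip
\textbf{Scope.} The common factor in Lemma~\ref{lem:rect} belongs to the Gaussian model, and we have not revisited the separate results of \cite{Loginov} on other copulas. That paper also shows that $h$ is the exact supremum in Lemma~\ref{lem:h} and that it is monotone; Theorem~\ref{thm:gauss} needs neither fact. In Proposition~\ref{prop:cubic} the power $|\lambda|^3$ is exact whenever $\rho(g)>0$, but we do not claim that the factor $rc$ is best possible.

\end{document}
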